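\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Supporting Pareto Optimal Allocations with Unequal Budgets:\\ A Proof by Removing One Agent at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study agents with additive, strictly positive valuations for divisible items. Andelman, Feldman, Fiat and Mansour showed that every Pareto optimal allocation is then a competitive equilibrium for suitable item prices and token budgets, computable in polynomial time. We give a short, self-contained proof. Remove one agent, and let each of the others value every item at the larger of its own worth to her and what she could get by reselling it to the removed agent. Efficiency survives this step, and when a single agent is left, her valuation is the price vector. The proof uses no fixed point theorem, no separation or duality theorem, and no trading cycles.
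\end{abstract}

\section{Introduction}

Suppose that divisible items have been shared out among agents with additive valuations, and that the outcome is Pareto optimal. We would like to post one price per item and hand each agent a budget of tokens, so that each agent is content to buy exactly her share.

That this can be done is a form of the second welfare theorem. It has been proved in several ways:
\begin{enumerate}
\item The classical argument of Arrow and Debreu \cite{Arrow51,Debreu51} separates two convex sets by a hyperplane. Weitzman \cite{Weitzman00} proves the underlying supporting hyperplane theorem by an induction with an economic reading. These works concern existence rather than running time.

\item Barman, Krishnamurthy and Vaish \cite[Appendix B.3]{BKV18} maximize welfare subject to no agent losing, and read the prices off the dual linear program. The derivation is brief, but it rests on strong duality, and a polynomial time bound needs an algorithm for linear programming as well.

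\item Sandomirskiy and Segal-Halevi \cite[Appendix A]{SS22} extend a criterion of Barbanel \cite{Barbanel05}. They build a weighted directed graph, turn any cycle whose weights have product below one into a Pareto improvement, and deduce that paths of minimum product exist. These paths give welfare weights, and hence prices, which a shortest path algorithm can compute. This is the earlier proof closest to ours.

\item Andelman, Feldman, Fiat and Mansour \cite{AFFM21}, whose formulation we follow, reduce the allocation to a forest and price each tree. They reconcile the trees by Brouwer's theorem, and find the scaling factors by a linear program.
\end{enumerate}

We give a new proof of the main result of \cite{AFFM21}:

\vspace{0.1in}
\noindent{\bf Main result:} For $n$ agents with additive, strictly positive valuations over $m$ divisible items, every Pareto optimal allocation is supported by anonymous prices and agent specific budgets. These can be computed with $O(n^2m)$ arithmetic operations, and in polynomial time on rational input.
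\vspace{0.1in}

A small example shows the whole method.
\begin{itemize}
\item There are three agents and four items, with valuations $v_1=(4,1,1,2)$, $v_2=(2,4,8,2)$ and $v_3=(3,6,3,6)$. Agent 1 holds item 1, agent 2 holds items 2 and 3, and agent 3 holds item 4.
\item Agent 3 would pay for item 2 with an equal amount of item 4. So item 2 is effectively worth $2$ to agent 1, rather than $1$. No other resale to agent 3 is profitable. We set $v_1=(4,2,1,2)$ and remove agent 3.
\item Agent 2 would pay for item 3 with twice as much of item 2. So item 3 is effectively worth $4$ to agent 1. We set $v_1=(4,2,4,2)$ and remove agent 2.
\item The vector $(4,2,4,2)$, taken as prices, supports the allocation with budgets $4$, $6$ and $2$.
\end{itemize}

The only trade we ever construct is such a resale between two agents. It takes the place of the duality theorem in \cite{BKV18} and of the analysis of cycles and paths in \cite{SS22}. One induction gives both the prices and the algorithm, and no outside theorem or algorithm is invoked.

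Elimination itself is an old idea. Viewed as an operation on the inequalities that welfare weights must satisfy, our step is Fourier--Motzkin elimination \cite{Schrijver86}. The resulting algorithm is a relative of the shortest path methods of Floyd \cite{Floyd62} and Carr\'e \cite{Carre71}. What we add, and have not seen elsewhere, is that eliminating an agent from an efficient market leaves another efficient market. This is why no certificate of infeasibility, such as a cycle or a dual solution, has to be analyzed.

\subsection{Roadmap for this paper}

Section~\ref{sec:model} fixes notation. Section~\ref{sec:proof} contains the proof, with existence in Sections~\ref{sec:remove} and~\ref{sec:price} and running time in Section~\ref{sec:compute}. Section~\ref{sec:discussion} closes with remarks and a question.

\section{Model and Problem}
\label{sec:model}

The agents are $1,\dots,n$ and the items are $I=\{1,\dots,m\}$, with one divisible unit of each item. Agent $i$ has a valuation $v_i\in\mathbb{R}^m_{>0}$, and a bundle $z\in\mathbb{R}^m_{\ge0}$ is worth $v_i\cdot z$ to her. An allocation $x$ consists of bundles $x_1,\dots,x_n$ with $\sum_i x_{i,j}\le 1$ for every $j$. It is \emph{Pareto optimal} if no allocation is at least as good for all agents and strictly better for one. Maxima of vectors are taken coordinatewise.

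\subsection{Main problem}

\begin{definition}
Prices $p$ and budgets $b$ \emph{support} an allocation $x$ if, for every agent $i$, we have $p\cdot x_i\le b_i$, and $v_i\cdot z\le v_i\cdot x_i$ for every bundle $z$ with $p\cdot z\le b_i$.
\end{definition}

In this case $(p,b,x)$ is a competitive equilibrium in the sense of \cite{AFFM21}. The problem is to find such $p$ and $b$ for a given Pareto optimal $x$.

\section{Prices and Budgets for Any Pareto Optimal Allocation}
\label{sec:proof}

\subsection{Overview}

We first show that an agent can be removed without losing efficiency (Lemma~\ref{lem:remove}). Induction then yields prices (Proposition~\ref{prop:weights}), and each budget is the cost of the agent's own bundle (Proposition~\ref{prop:support}). Finally, we write the induction as a loop and check that its numbers stay short (Lemma~\ref{lem:bits}).

The argument depends only on which items each agent holds, so we forget the amounts.

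\begin{definition}
A \emph{market} consists of agents $1,\dots,n$, each with a valuation $v_i\in\mathbb{R}^m_{>0}$ and a nonempty set $S_i\subseteq I$ of items that she \emph{holds}. The sets may overlap and need not cover $I$.

A \emph{trade} is a list $d_1,\dots,d_n\in\mathbb{R}^m$ with sum zero in which agents give away only items that they hold: $d_{i,j}\ge0$ for $j\notin S_i$. It is \emph{improving} if the gains $v_i\cdot d_i$ are all nonnegative and not all zero. A market with no improving trade is \emph{efficient}.
\end{definition}

\subsection{Removing a single agent}
\label{sec:remove}

Consider a market with $n\ge2$. For each $i<n$ let
\[
r_i=\max_{\ell\in S_n}\frac{v_{i,\ell}}{v_{n,\ell}},\qquad\qquad w_i=\max(v_i,\;r_iv_n),
\]
and let $\ell_i\in S_n$ attain the first maximum. The \emph{reduced market} consists of the agents $i<n$, with valuations $w_i$ and the same sets $S_i$.

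We say that agent $i$ \emph{resells} $q\ge0$ units of item $j$ if she hands them to agent $n$ in return for $q\,v_{n,j}/v_{n,\ell_i}$ units of item $\ell_i$. Agent $n$ pays with an item that she holds, and her gain is zero. The payment is worth $q\,r_iv_{n,j}$ to agent $i$.

\begin{lemma}
\label{lem:remove}
If the market is efficient, then
\begin{enumerate}
\item[(a)] for every $i<n$, we have $w_i=r_iv_n$ on $S_n$ and $w_i=v_i$ on $S_i$;
\item[(b)] the reduced market is efficient.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $S_n$ we have $v_i\le r_iv_n$ by the choice of $r_i$. On $S_i$ we have $r_iv_n\le v_i$, since if $r_iv_{n,j}>v_{i,j}$ for some $j\in S_i$, then reselling a unit of $j$ is an improving trade for agents $i$ and $n$.

(b) Suppose that $d$ is an improving trade in the reduced market. Let $J_i=\{j: w_{i,j}>v_{i,j}\}$. By (a), agent $i$ holds no item of $J_i$, so $d_{i,j}\ge0$ for $j\in J_i$. Carry out $d$, and let each agent $i<n$ resell the $d_{i,j}$ units that she received of each $j\in J_i$. No agent gives away, on net, an item that she does not hold, so this is a trade in the original market. Agent $n$ gains zero, and agent $i<n$ gains
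\[
\sum_{j\notin J_i}v_{i,j}\,d_{i,j}+\sum_{j\in J_i}r_iv_{n,j}\,d_{i,j}=w_i\cdot d_i .
\]
The trade is therefore improving, a contradiction.
\end{proof}

\subsection{Pricing the whole market}
\label{sec:price}

\begin{proposition}
\label{prop:weights}
Every efficient market has weights $\lambda_1,\dots,\lambda_n>0$, with $\lambda_1=1$, such that the vector $p=\max_i\lambda_iv_i$ equals $\lambda_iv_i$ on $S_i$ for every $i$.
\end{proposition}

\begin{proof}
We use induction on $n$. For $n=1$ take $p=v_1$. For $n\ge2$, the reduced market is efficient, so it has such weights $\lambda_1,\dots,\lambda_{n-1}$ and a vector $p=\max_{i<n}\lambda_iw_i$. Set $\lambda_n=\max_{i<n}\lambda_ir_i$. By the definition of $w_i$, the same vector $p$ equals $\max_{i\le n}\lambda_iv_i$. By Lemma~\ref{lem:remove}(a),
\[
p=\lambda_iw_i=\lambda_iv_i\ \text{ on $S_i$ for $i<n$},\qquad
p=\max_{i<n}\lambda_ir_iv_n=\lambda_nv_n\ \text{ on $S_n$}.\qedhere
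\]
\end{proof}

\begin{proposition}
\label{prop:support}
A Pareto optimal allocation $x$ allocates all items fully, and is supported by some prices $p\in\mathbb{R}^m_{>0}$ with the budgets $b_i=p\cdot x_i$.
\end{proposition}

\begin{proof}
Nothing is left over, since any agent would gain from a leftover. Form the market of the agents with $x_i\neq0$, where $S_i=\{j:x_{i,j}>0\}$. It is efficient: if $d$ were an improving trade, then for small $\epsilon>0$ the allocation $x+\epsilon d$ would Pareto dominate $x$. Take $\lambda$ and $p$ from Proposition~\ref{prop:weights}. If $x_i\ne0$ and $z$ is a bundle with $p\cdot z\le b_i$, then
\[
\lambda_i\,v_i\cdot z\;\le\;p\cdot z\;\le\;p\cdot x_i\;=\;\lambda_i\,v_i\cdot x_i .
\]
If $x_i=0$, then $b_i=0$, and as all prices are positive, agent $i$ can afford only the empty bundle.
\end{proof}

\subsection{Computing the prices}
\label{sec:compute}

In the proof of Proposition~\ref{prop:weights}, a market has the same price vector as its reduced market, and a market with one agent is priced by her valuation. Hence Algorithm~\ref{alg:remove} returns $p$. It uses $O(n^2m)$ arithmetic operations and comparisons.

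\begin{algorithm}[ht]
\caption{Pricing an efficient market}
\label{alg:remove}
\DontPrintSemicolon
\For{$k=n,n-1,\dots,2$ and, for each $k$, every $i<k$}{
$v_i\leftarrow\max(v_i,\;r\,v_k)$, where $r=\max_{\ell\in S_k}v_{i,\ell}/v_{k,\ell}$\;
}
\Return $p=v_1$\;
\end{algorithm}

For a bound on bit operations, it remains to control the size of the numbers. We use the equality graph, a standard device for this purpose in market algorithms (see, e.g., \cite{DM15}).

\begin{lemma}
\label{lem:bits}
If the market is efficient and each $v_{i,j}$ is a ratio of $L$-bit integers, then every number in Algorithm~\ref{alg:remove}, written in lowest terms, has $O(nL)$ bits.
\end{lemma}

\begin{proof}
Take $\lambda$ and $p$ as constructed in Proposition~\ref{prop:weights}, and join agent $i$ to item $j$ if $\lambda_iv_{i,j}=p_j$. We claim that this graph is connected. This is clear for $n=1$. For $n\ge2$, agent $n$ is joined to the items of $S_n$, so by induction it suffices to connect $i$ to $j$ whenever they are joined in the reduced market, that is, whenever $\lambda_iw_{i,j}=p_j$. If $w_{i,j}=v_{i,j}$, they are still joined. Otherwise
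\[
p_j=\lambda_ir_iv_{n,j}\le\lambda_nv_{n,j}\le p_j ,
\]
so $n$ is joined to $j$ and $\lambda_ir_i=\lambda_n$. The latter gives $\lambda_iv_{i,\ell_i}=\lambda_nv_{n,\ell_i}=p_{\ell_i}$, so $i,\ell_i,n,j$ is a path. This proves the claim.

A simple path from agent 1 to item $j$ has fewer than $2n$ edges. Starting from $\lambda_1=1$, we reach $p_j$ by multiplying or dividing by one input value per edge. So the output has $O(nL)$ bits per entry.

Finally, the vector $v_i$ after round $k$ is exactly the output of the algorithm on the agents $i,k,k+1,\dots,n$ alone. These agents form an efficient market, since a trade among them is a trade in the full market. So the same bound holds for all stored entries. Every other number is obtained by multiplying or dividing at most three of them.
\end{proof}

The budgets $b_i=p\cdot x_i$ take $O(nm)$ further operations, and have polynomial length when the input is rational. Altogether we obtain:

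\begin{theorem}
\label{thm:main}
Let $n$ agents have additive, strictly positive valuations over $m$ divisible items. Every Pareto optimal allocation allocates all items fully and is supported by anonymous item prices and agent specific budgets. These can be computed with $O(n^2m)$ arithmetic operations and comparisons, and in polynomial time when the valuations and the allocation are rational.
\end{theorem}

\section{Discussion and Open Problems}
\label{sec:discussion}

Our contribution is the proof. We claim no new existence result and no speedup over shortest path methods. We have kept the assumption of \cite{AFFM21} that all values are positive. The arguments of \cite{BKV18} and \cite{SS22} allow zero values, and the latter allows negative ones too.

The prices have a direct meaning. The price of an item is its worth to agent 1, once she takes into account every chance to pass it on through the other agents at no loss to them.

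The induction works because the maximum of two valuation vectors is again a valuation vector. It would be interesting to know which larger classes of valuations, such as piecewise linear concave ones, allow an agent to be removed in this way while keeping the description of the market small.

\end{document}
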